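# A SHORT PROOF OF LOCAL CONVERGENCE FOR QUASI-NEWTON ALGORITHMS WITH NONLINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short, self-contained proof is given of the theorem of Garcia Palomares and Mangasarian on the local linear, superlinear and quadratic convergence of algorithms with quadratic programming subproblems. The hypotheses are theirs: Lipschitz continuous second derivatives, second order sufficiency, strict complementarity, independent active gradients, and their conditions on the Hessian estimates. The proof rests on one estimate for an affine map on a ball centered at the current iterate. This estimate shows that the next iterate exists, identifies it as the closest Kuhn-Tucker point of the subproblem, and gives all three rates.

## 1. INTRODUCTION

We consider the problem

**1.1** $\qquad$ minimize $\{f(x)\mid g(x)\le 0\}$

with $f:R^n\to R$ and $g:R^n\to R^m$. The algorithms of Garcia Palomares and Mangasarian [6] replace 1.1 at each iterate by a quadratic program containing an estimate of the Hessian of the Lagrangian, and move to the closest Kuhn-Tucker point of that program. Theorem 3.1 of [6] states that, near a solution satisfying the regularity hypotheses listed in the abstract, the iterates exist and converge R-linearly, R-superlinearly or R-quadratically, according to the accuracy of the estimates. We give a simpler proof of the whole theorem, with its original constant.

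The proof in [6] takes the solvability of the subproblems from a lemma of Robinson [10]. It then bounds steps and residuals by a joint induction, shows that the iterates form a Cauchy sequence, identifies the limit, and sums a series for each rate. Other treatments rest on the perturbation theory of Kuhn-Tucker points, as in Robinson [11], Bonnans [1] and, recently, Nurkanović [9]. The last two do without strict complementarity, but first need stability theorems for the Kuhn-Tucker system.

The simplest approach known to us, and the closest to ours, uses strict complementarity to reduce the iteration to a Newton method for a smooth system of equations. It appears in the books [2, 7]; see also [5, Lemma 1]. To obtain the theorem of [6] in that way, one bounds the inverses of the varying Newton matrices and proves convergence of the Newton iterates. One then shows that the closest point rule selects these iterates, and adds an estimate of Dennis-Moré type [3] for the superlinear rate.

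We keep the reduction to equations and replace those four steps by one estimate. Let $e$ be the distance from the current iterate to the solution, and let $B$ be the ball of radius $2e$ *about the iterate*. The Kuhn-Tucker points of the subproblem in $B$ are the fixed points of an affine map, and the estimate says that this map sends $B$ to within $e/2$ of the solution. An affine map which shrinks a ball is a contraction, so $B$ contains exactly one Kuhn-Tucker point. It is the closest one because of where $B$ is centered. The same estimate, read at that point, gives the three rates.

Obtaining a step as a fixed point of a map built from the Jacobian at the solution is an old device; compare Robinson [10, Lemma 1] and Dontchev [4]. Our contribution is the choice of map and ball which makes one estimate suffice. Apart from linear algebra, we use only the mean value inequality and the contraction mapping theorem.

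We write $z=(x,u)$ and $w=(y,v)$ for points of $R^n\times R^m$, and $L(z)=f(x)+u^Tg(x)$. Subscripts count iterations and superscripts index components. The symbols $\nabla$ and $\nabla^2$ refer to $x$, the columns of $\nabla g$ are the gradients $\nabla g^j$, and $\nabla_z$ gives the Jacobian with respect to $z$. Matrices carry operator norms. The vector norms are arbitrary, subject to

**1.2** $\qquad \|(p,0)\|=\|p\|\le\|(p,q)\|\qquad (p\in R^n,\ q\in R^m).$

This convention is used tacitly in [6], in its inequality 3.4 and in the proof of its Lemma 3.8. Section 4 shows that some such convention is necessary.

## 2. ALGORITHM

Given $z=(x,u)$ and an $n\times n$ matrix $G$, the subproblem is

$$Q(z):\qquad \underset{y}{\text{minimize}}\ \ \nabla f(x)^T(y-x)+\tfrac12(y-x)^TG(y-x)\quad\text{subject to}\quad \ell(x,y)\le0,$$

where $\ell(x,y)=g(x)+\nabla g(x)^T(y-x)$. As in [6], its Kuhn-Tucker points are the solutions $w=(y,v)$ of

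**2.1** $\qquad \nabla f(x)+G(y-x)+\nabla g(x)v=0,$

**2.2** $\qquad \ell^j(x,y)\le0,\quad v^j\ge0,\quad v^j\ell^j(x,y)=0\qquad(j=1,\dots,m).$

**Step 1:** Choose $z_0$ and put $i=0$.

**Step 2:** Choose a matrix $G_i$. Among the Kuhn-Tucker points of $Q(z_i)$ with $G=G_i$, let $z_{i+1}$ be one that minimizes $\|z_{i+1}-z_i\|$.

**Step 3:** Increase $i$ by one and return to Step 2.

The errors $E_i=G_i-\nabla^2L(z_i)$ are required to satisfy one of the following conditions, with $\beta$ as in 3.3 below.

a. $\|E_i\|\le \dfrac1{10\beta}$ for all $i$.

b. Condition (a) holds, and $\omega_i=\dfrac{\|E_i(x_{i+1}-x_i)\|}{\|z_{i+1}-z_i\|}\to0$.

c. $E_i=0$ for all $i$.

**Remark 1:** Condition (a) holds in all three cases. Case (c) is Wilson's method [12]. We put $\omega_i=0$ if $z_{i+1}=z_i$, and we omit the stopping test, which only truncates the sequence.

**Remark 2:** For symmetric $G$, 2.1 and 2.2 are the usual first order conditions of $Q(z)$. The proof uses neither symmetry nor definiteness of $G$, and the subproblem may have several Kuhn-Tucker points.

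## 3. CONVERGENCE AND RATES OF CONVERGENCE

Let $\bar z=(\bar x,\bar u)$ be a Kuhn-Tucker point of 1.1. Call $j$ active if $g^j(\bar x)=0$, and inactive otherwise, in which case $g^j(\bar x)<0$ and $\bar u^j=0$. Strict complementarity means that $\bar u^j>0$ for every active $j$. In its presence, second order sufficiency means that $p^T\nabla^2L(\bar z)p>0$ for every $p\ne0$ orthogonal to the active gradients $\nabla g^j(\bar x)$.

**3.1 Theorem** (Garcia Palomares and Mangasarian [6]): *Let $f$ and $g$ have Lipschitz continuous second derivatives near $\bar x$. Suppose that the Kuhn-Tucker point $\bar z$ satisfies strict complementarity and second order sufficiency, and that the active gradients are linearly independent. Then there are $\rho>0$ and $C>0$ with the following property. If $\|z_0-\bar z\|\le\rho$ and condition (a) holds, the sequence $\{z_i\}$ exists and converges to $\bar z$. Its errors $e_i=\|z_i-\bar z\|$ obey these bounds.*

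*a. (R-linear rate) $e_i\le\rho\,2^{-i}$ for all $i$.*

*b. (R-superlinear rate) Under condition (b), for each $\delta\in(0,1)$ there are $\varepsilon>0$ and $\bar\imath$ such that $e_i\le\varepsilon\delta^i$ for all $i\ge\bar\imath$.*

*c. (R-quadratic rate) Under condition (c), $e_i\le C^{-1}(1/3)^{2^i}$ for all $i$.*

The statement in [6] also assumes $\|E_0\|<\delta_2$ for some $\delta_2>0$. We need no assumption on $E_0$ beyond (a).

**Proof:** Let $J$ be the Jacobian at $\bar z$ of the function $h(z)=(\nabla L(z),u^1g^1(x),\dots,u^mg^m(x))$. Thus

**3.2** $\qquad J\begin{bmatrix}p\\ q\end{bmatrix}=\begin{bmatrix}\nabla^2L(\bar z)p+\nabla g(\bar x)q\\ \big(\bar u^j\nabla g^j(\bar x)^Tp+g^j(\bar x)q^j\big)_{j=1}^m\end{bmatrix}.$

This matrix is nonsingular, by the standard argument (see McCormick [8]). Indeed, suppose 3.2 vanishes. The lower rows give $\nabla g^j(\bar x)^Tp=0$ for active $j$ and $q^j=0$ for inactive $j$. Multiplying the upper rows by $p^T$ then gives $p^T\nabla^2L(\bar z)p=0$, so $p=0$. Independence of the active gradients now gives $q=0$. Put

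**3.3** $\qquad \kappa=\|J^{-1}\|,\qquad \beta=\tfrac32\kappa.$

This is the $\beta$ of [6], and condition (a) reads $\kappa\|E_i\|\le\frac1{15}$.

In place of $h$ we work with

$$F(z)=\begin{bmatrix}\nabla L(z)\\ \big(\bar u^jg^j(x)+g^j(\bar x)u^j\big)_{j=1}^m\end{bmatrix}.$$

We have $F(\bar z)=0$ and $\nabla_zF(\bar z)=J$, and $\nabla_zF$ is Lipschitz continuous near $\bar z$, with constant $K>0$ say. Let $C=3\kappa K$. Choose $\rho>0$ so small that $C\rho\le\frac13$ and that, for all $z$ and $w$ within distance $3\rho$ of $\bar z$,

**3.4** $\qquad \|\nabla_zF(z)-J\|\le K\|z-\bar z\|,$

**3.5** $\qquad v^j>0$ for active $j$, and $\ell^j(x,y)<0$ for inactive $j$.

Condition 3.5 can be met by continuity, since it holds at $z=w=\bar z$.

**3.6 Lemma:** *Let $e=\|z-\bar z\|\le\rho$, and let $E=G-\nabla^2L(z)$ satisfy $\kappa\|E\|\le\frac1{15}$. Then $Q(z)$ has a unique Kuhn-Tucker point $w=(y,v)$ closest to $z$, and*

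$$\|w-\bar z\|\le\kappa\|E(y-x)\|+Ce^2\le e/2.$$

**Proof:** Let $B=\{w\mid\|w-z\|\le2e\}$, which lies within $3\rho$ of $\bar z$. Define an affine function of $w$ by

$$D(w)=F(z)+\nabla_zF(z)(w-z)+\begin{bmatrix}E(y-x)\\0\end{bmatrix}=\begin{bmatrix}\nabla f(x)+G(y-x)+\nabla g(x)v\\ \big(\bar u^j\ell^j(x,y)+g^j(\bar x)v^j\big)_{j=1}^m\end{bmatrix}.$$

The upper rows of $D(w)=0$ are 2.1. On $B$ the lower rows are equivalent to 2.2, since by 3.5 each of the two systems says that $\ell^j(x,y)=0$ for active $j$ and $v^j=0$ for inactive $j$. Hence the Kuhn-Tucker points of $Q(z)$ in $B$ are exactly the fixed points in $B$ of the affine map

$$T(w)=w-J^{-1}D(w).$$

By the definition of $D$,

$$J(\bar z-T(w))=\big[F(z)-J(z-\bar z)\big]+\big[\nabla_zF(z)-J\big](w-z)+\begin{bmatrix}E(y-x)\\0\end{bmatrix}.$$

The first term has norm at most $Ke^2$, by 3.4 and the mean value inequality. For $w\in B$ the second has norm at most $2Ke^2$. Using 1.2, we obtain

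**3.7** $\qquad \|T(w)-\bar z\|\le\kappa\|E(y-x)\|+Ce^2\le\tfrac{2}{15}e+\tfrac13e\le e/2\qquad(w\in B).$

It follows that $T$ maps $B$ into itself. It also follows that $T$ is a contraction on $B$. This is trivial if $e=0$. Otherwise $T$ is affine and takes a ball of radius $2e$ into one of radius $e/2$, so its linear part has norm at most $\frac14$.

Thus $B$ contains exactly one Kuhn-Tucker point $w$ of $Q(z)$. All others lie outside $B$, and so are farther from $z$. Putting $T(w)=w$ in 3.7 proves the lemma. ∎

We return to the theorem. By the lemma and induction, every $z_i$ exists, $e_i\le\rho$, and

**3.8** $\qquad e_{i+1}\le\kappa\|E_i(x_{i+1}-x_i)\|+Ce_i^2\le e_i/2.$

This proves convergence and part (a).

Since $\|z_{i+1}-z_i\|\le2e_i$, 3.8 gives $e_{i+1}\le(2\kappa\omega_i+Ce_i)e_i$. Under condition (b) the factor in parentheses tends to zero, so it is at most $\delta$ from some index $\bar\imath$ on. Part (b) follows with $\varepsilon=\rho\,\delta^{-\bar\imath}$.

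Under condition (c), 3.8 gives $Ce_{i+1}\le(Ce_i)^2$. As $Ce_0\le\frac13$, part (c) follows. ∎

## 4. THE TOLERANCE AND THE NORMS

Nothing in this section is needed for Theorem 3.1. We first note that the same proof determines how far the tolerance in condition (a) can be raised.

**4.1 Corollary:** *Let $1/(10\beta)$ in conditions (a) and (b) be replaced by a fixed positive $\tau<3/(4\beta)$. Then Theorem 3.1 remains true, with $2^{-i}$ in part (a) replaced by $\lambda^i$ for some $\lambda\in(0,1)$. For $\tau=3/(4\beta)$ convergence can fail.*

**Proof:** We have $2\kappa\tau<1$, so we may decrease $\rho$ until $\lambda=2\kappa\tau+C\rho<1$. Then 3.7 holds with $\lambda e$ in place of $e/2$. The map $T$ still takes $B$ into itself, its linear part has norm at most $\lambda/2$ when $e>0$, and the rest of the proof is unchanged.

For the last assertion take $n=m=1$, $f(x)=x^2/2$, $g\equiv-1$ and the Euclidean norm. Then $\bar z=0$, $J=\mathrm{diag}(1,-1)$ and $3/(4\beta)=\frac12$. The choice $G_i=\frac12$ has $\|E_i\|=\frac12$ and produces $x_{i+1}=-x_i$. ∎

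The threshold of one half of the Hessian in this example is known; see [5, Theorem 3].

Finally, the theorem of [6] would be false if the norms on $R^n$ and $R^{n+m}$ were unrelated. Take $n=2$, $m=1$, $g\equiv-1$ and $f(x)=\frac12x^THx$, with

$$H=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad G_i=\begin{bmatrix}2&4\\1&2\end{bmatrix}.$$

Give $R^3$ the Euclidean norm and $R^2$ the norm $t|p^1|+|p^2|$, where $t>0$. Then $\kappa=1$ and $\|E_i\|=3t$, so condition (a) holds for small $t$. But 2.1 reads $G_i(y-x)=-Hx$, which has no solution unless the second component of $x$ is zero.

On the other hand, the proof needs 1.2 only to compare $(E(y-x),0)$ with $w-z$. It therefore applies to every norm on $R^{n+m}$ if $E(y-x)$ is measured as $(E(y-x),0)$ and $E$ as the matrix $\mathrm{diag}(E,0)$.
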